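# A short convergence proof for regularized descent in copositive programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Jarre and Rendl minimize a linear form over an affine section of the completely positive cone by a sequence of regularized steps. The regularizer is a squared norm that may change at every step. Their theorem states that, if the subproblems are solved exactly and the norms are uniformly bounded above, every limit point of the iterates is optimal. We prove this theorem by two substitutions into one standard inequality. The simplification is to let a single parameter control both the distance from an iterate to the limit point and the length of a trial move from that point. The proof needs no optimal solution given in advance, no tuned constants, no limiting subproblem and no recursion.

**Key words:** Copositive programs, proximal point method, variable metric

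## 1 Completely positive programs

Let $C$ be a symmetric $n\times n$ matrix, let $\mathcal A$ be a linear map from the symmetric matrices to $\mathbb R^m$, and let $b\in\mathbb R^m$. These data define the **completely positive program**

$$\inf\{\langle C,X\rangle : X\in\mathcal F\},\qquad \mathcal F=\{X\in\mathcal C^*:\mathcal A(X)=b\}, \tag{1}$$

where $\mathcal C^*$ is the completely positive cone. Burer [5] showed that a large class of nonconvex quadratic programs with binary and continuous variables can be written in this form.

Bomze, Jarre and Rendl [3] approach (1) by a feasible descent method. Their main theorem [3, Theorem 2.1] concerns its outer iteration: with exact steps and a uniform upper bound on the regularizing norms, all limit points solve (1). This iteration is a version of the proximal point method of Martinet [7] and Rockafellar [10]. For earlier work with variable metrics see Bonnans, Gilbert, Lemaréchal and Sagastizábal [4].

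Several short analyses of related methods are available. The closest to ours, and the simplest we know that adapts to this setting, is due to Razaviyayn, Hong and Luo [9, Theorem 1]. Mairal [6], following Nesterov [8], obtains a rate of convergence when a level set is bounded. A recent short proof by a potential function [1, Theorem 2] relies on a fixed Euclidean metric, which is not available here.

The purpose of this note is to give a more direct proof of the theorem of [3]. Two ingredients are borrowed. Inequality (4) below is standard, see [6, Lemma 2.1]. Playing a linear gain along a feasible segment against a quadratic penalty is the idea behind [3, 6, 8]. Our contribution is to start the segment at the limit point and to choose the iterate according to the step length, so that one estimate finishes the proof. We do not know an earlier proof of the theorem arranged in this way.

### 1.1 Outline and notation

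Section 2.1 contains the iteration, the theorem and its complete proof. Section 2.2 compares this proof with the earlier ones.

**Notation:** The space $\mathcal S^n$ of symmetric $n\times n$ matrices carries the inner product $\langle C,X\rangle=\operatorname{trace}(CX)$ and the associated Frobenius norm $\|\cdot\|$. The cone $\mathcal C^*$ consists of all products $VV^\top$ with $V$ entrywise nonnegative. It is the dual of the copositive cone [2], so it is closed and convex, and so is $\mathcal F$. We use no other property of $\mathcal F$.

## 2 Convergence of the descent method

### 2.1 The outer iteration

Fix $\varepsilon\in(0,1)$ and $X^{(0)}\in\mathcal F$. At iteration $j$, a norm $\|\cdot\|_j$ on $\mathcal S^n$ is chosen in any way. The next iterate is $X^{(j+1)}=X^{(j)}+\Delta X^{(j)}$, where $\Delta X^{(j)}$ is a global solution of

$$\begin{array}{ll}\min & \varepsilon\langle C,\Delta X\rangle+(1-\varepsilon)\|\Delta X\|_j^2\\ \text{s.t.} & \mathcal A(\Delta X)=0,\quad X^{(j)}+\Delta X\in\mathcal C^*.\end{array} \tag{2}$$

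The constraints say exactly that $X^{(j)}+\Delta X\in\mathcal F$. A solution exists because the objective is continuous and coercive on a nonempty closed set. In [3] the squared norms are strictly convex, which makes the solution unique. Here any solution may be taken.

**Theorem 2.1** (Bomze, Jarre and Rendl [3]) *Suppose there is a constant $M<\infty$ with*

$$\|H\|_j^2\le M\|H\|^2\qquad\text{for all } H\in\mathcal S^n \text{ and all } j. \tag{3}$$

*Then every limit point $\bar X$ of the sequence $X^{(j)}$ is an optimal solution of (1).*

**Proof.** For any $Z\in\mathcal F$, the step $Z-X^{(j)}$ is feasible for (2), so its value is at least that of $\Delta X^{(j)}$. Dropping the nonnegative penalty of $\Delta X^{(j)}$ and using (3), we get

$$\varepsilon\langle C,X^{(j+1)}-Z\rangle\le M\|Z-X^{(j)}\|^2. \tag{4}$$

Taking $Z=X^{(j)}$ shows that the values $\langle C,X^{(j)}\rangle$ never increase. Hence none of them is below $\langle C,\bar X\rangle$.

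Since $\mathcal F$ is closed, $\bar X\in\mathcal F$. Let $\bar X+D$ be any point of $\mathcal F$. Given $t\in(0,1]$, pick $j$ with $\|\bar X-X^{(j)}\|\le t$, and take $Z=\bar X+tD\in\mathcal F$ in (4):

$$-\varepsilon t\langle C,D\rangle=\varepsilon\langle C,\bar X-Z\rangle\le\varepsilon\langle C,X^{(j+1)}-Z\rangle\le M\,(t+t\|D\|)^2. \tag{5}$$

Dividing by $t$ and letting $t\to0$ gives $\langle C,D\rangle\ge0$. So $\bar X$ is optimal. □

**Remark 2.1** *The proof covers varying parameters $\varepsilon_j\in[\bar\varepsilon,1)$ with $\bar\varepsilon>0$, as in [3, Remark 2.1]. We first obtain (4) with $\varepsilon_j$ in place of $\varepsilon$. Multiplying by $\bar\varepsilon/\varepsilon_j\le1$ shows that (4) also holds with $\bar\varepsilon$, and the rest is unchanged.*

**Remark 2.2** *In [3, Section 2.2] it is mentioned, without details, that some nonquadratic regularizers are admissible. The proof gives a sufficient condition. Replace $\|H\|_j^2$ in (2) by any function $r_j$ for which the minimum is attained and*

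$$0\le r_j(H)\le\omega(\|H\|)\qquad\text{for all } H \text{ and } j,$$

*where $\omega$ is nondecreasing, $\omega(0)=0$, and $\omega(s)/s\to0$ as $s\downarrow0$. The right-hand side of (4) becomes $\omega(\|Z-X^{(j)}\|)$ and that of (5) becomes $\omega(t+t\|D\|)=o(t)$, so the conclusion stands.*

*This includes $r_j(H)=\|H\|^p$ for every $p>1$. For $p=1$ the conclusion can fail: if $\varepsilon\|C\|<1-\varepsilon$, the Cauchy–Schwarz inequality makes $\Delta X=0$ the only optimal step, whatever the starting point.*

### 2.2 Comparison with earlier proofs

The three arguments below share with ours the comparison of the optimal step with a trial step, and the monotonicity of the objective values. They differ in the work that follows.

1. The original proof [3] takes an optimal solution and assumes, for contradiction, a positive gap. It enlarges $M$ and defines a radius, a tolerance and a step length. It then selects an iterate satisfying two conditions and checks, in a six-line chain, that these constants force too large a decrease.

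2. The argument of Nesterov and Mairal [6, Proposition 2.2] takes an optimal solution and a bound on the initial level set. It optimizes the step length, with a case distinction, and solves a nonlinear recursion for the gap. In return it gives an $O(1/j)$ rate, which Theorem 2.1 does not assert.

3. The theorem of Razaviyayn, Hong and Luo [9] is stated for one fixed continuous surrogate function, but its proof can be adapted by means of (4). One first passes to the limit along a convergent subsequence. This shows that $\bar X$ solves a limiting subproblem, here the minimization of $\varepsilon\langle C,Z\rangle+M\|Z-\bar X\|^2$ over $Z\in\mathcal F$. A second passage to the limit gives the first-order condition of that subproblem, which is then identified with the optimality condition for (1).

In our proof, the single line (5) does this work. An iterate need only lie within distance $t$ of $\bar X$, because an error of order $t$ leaves the penalty of order $t^2$. This removes the first passage to the limit in item 3, and the limiting subproblem with it. The saving is considerable against items 1 and 2. Against item 3, which is already short, it is one of the two stages.

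## 3 Summary and conclusions

We have proved the convergence theorem of [3] under its original bound on the norms, together with its extension to parameters $\varepsilon_j$ bounded away from zero. The proof uses inequality (4) once at the current iterate and once on a segment starting at the limit point. It does not use Slater's condition or strict convexity of the squared norms, both of which are assumed in [3].

Like the original theorem, the result requires global solutions of the subproblems (2). It makes no claim about the factorization heuristic that approximates these solutions in [3].
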